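# Few-Filter Convolutional ReLU Networks Are Learnable without Nondegeneracy Assumptions under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a one-hidden-layer convolutional ReLU network from Gaussian inputs. The network has $C$ filters of size $m$, each spanning $k$ strides per axis, and its filters, biases and output weights are all unknown. We establish two results. (1) With no separation, rank or sign condition, the network can be learned to error $\varepsilon$ from $(2^kCm/\varepsilon)^{O(C)}$ samples per spatial position, in time nearly linear in the size of the data up to a factor of the same form. (2) For correlational statistical query algorithms, the product $Ck$ in the exponent is necessary up to a logarithmic factor. For a fixed number of filters, our bounds match up to a constant in the exponent.

## 1 Introduction and motivation

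Consider an input $x$ made of blocks $x_t\in\mathbb R^s$, indexed by sites $t\in\mathbb Z^D$, and a label

$$
y=f(x)+\xi,\qquad f(x)=\sum_{c=1}^{C}\sum_{l\in\mathcal L}a_{c,l}\,\mathrm{relu}\Big(\sum_{t\in\mathcal P}\langle w_c[t],x_{l+t}\rangle-b_c\Big).\tag{1.1}
$$

Here $\mathcal P=\{0,\dots,k-1\}^D$ is a patch, $\mathcal L\subset\mathbb Z^D$ is a known set of $N$ positions, and $\xi$ is noise. Each filter $w_c$ has $m=k^Ds$ entries. The goal is to predict $f$ from independent examples $(x,y)$.

This is an unpadded convolutional layer followed by a linear readout. For an image with $\chi$ channels, $\kappa\times\kappa$ kernels and stride $\varsigma$, one takes $D=2$, $s=\chi\varsigma^2$ and $k=\lceil\kappa/\varsigma\rceil$. We call $k$ the *overlap*. The patches are disjoint when $k=1$.

Although there are only $C$ filters, there are $CN$ neurons, and these can nearly cancel. Two filters may be arbitrarily close, one may be almost a shift of another, and the shifts of a single filter may be almost linearly dependent. Recovering the parameters is then impossible in general, so a learner has to predict without them.

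### 1.1 A local method of moments

Correlations of $y$ with Hermite polynomials are integrals against a signed measure supported on the neurons. Apart from an affine term, $f(x)$ is the integral of a nonpolynomial function against the same measure. Algorithm 1 passes from the former to the latter through two linear programs, one site at a time. The formulas are given in Appendix A.

> **Algorithm 1** (Local moment extrapolation)
>
> **Input:** examples $(x,y)$, the architecture, and the accuracy $\varepsilon$.
>
> **Correlations:** estimate $\mathbb E[y\,\mathrm{He}_\alpha(x)]$ for the low-degree multi-indices $\alpha$ supported near a single site.
>
> **Bias removal:** at each site, solve (A.5) for a polynomial that nearly annihilates the biases. Use it to convert the correlations into ordinary moments.
>
> **Prediction:** given a new input, solve (A.6) at each site to integrate a rational approximation of the activation.
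>
> **Output:** the sum over sites, plus an estimated affine term.

### 1.2 Limitations of prior theory

Existing guarantees are of two kinds; see Table 1.

- Algorithms designed for convolution need either disjoint patches or a single filter. For overlapping patches and unknown output weights, Du and Goel (2018) learn one bias-free filter whose stride exceeds half its length. They pose the case of multiple filters as the next problem.
- Algorithms for fully connected networks can dispense with nondegeneracy, but pay for every neuron. The exponent of Diakonikolas and Kane (2024) is linear in the width, which is $CN$ here. Even one site is covered by up to $Ck^D$ neurons. Their result also excludes biases.

**Table 1.** Guarantees for (1.1). Here $d$ is the input dimension. Costs are operation counts, with logarithmic factors and the noise level omitted.

| | Filters | Patches | Output weights | Biases | Cost |
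|---|---|---|---|---|---|
| Brutzkus and Globerson (2017) | one | disjoint | known | no | polynomial |
| Zhong et al. (2017) | well conditioned | disjoint | known | no | polynomial |
| Goel et al. (2018) | one | overlapping | known | no | polynomial |
| Du and Goel (2018) | one | stride above half | unknown | no | polynomial |
| Diakonikolas and Kane (2024) | arbitrary | any stride | unknown | no | $(dCN/\varepsilon)^{O(CN)}$ |
| **This paper** | arbitrary | any stride | unknown | yes | $N^2(2^kCm/\varepsilon)^{O(C)}$ |

Two questions remain.

1. (Removing nondegeneracy) *Can several arbitrary overlapping filters, with biases, be learned in polynomial time?*
2. (The price of overlap) *How do the number of filters and the overlap jointly determine the complexity?*

### 1.3 Organization and notation

Section 2 states the results, Section 3 reviews related work, and Section 4 lists open questions. All proofs are in the appendices.

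The spatial dimension $D$ is fixed, and constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $D$. We put $K=k^D$, and let $\mathcal T=\mathcal L+\mathcal P$ be the set of sites. The variable $g$ is standard normal with density $\varphi$, and $L^2$ norms are Gaussian. The $\mathrm{He}_j$ are the monic Hermite polynomials, and $\mathrm{He}_\alpha$ denotes their products. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. We call $P$ *even* if $P(-v)=P(v)$.

## 2 Main results

### 2.1 Learning with arbitrary filters and biases

**Model and assumptions.**

**Assumption 1.**

- The coordinates of $(x_t)_{t\in\mathcal T}$ are independent standard Gaussians.
- The noise is independent of $x$, has mean zero, and has variance at most $\sigma^2$.
- The weights satisfy $\|w_c\|_2=1$ and $\sum_{c,l}a_{c,l}^2\le1$.

The last item only fixes the scale on which error is measured. The biases $b_c$ are arbitrary real numbers.

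A *correlational statistical query* (CSQ) of tolerance $\tau$ submits a function $\psi$ with $\|\psi\|_{L^2}\le1$ and receives a number within $\tau$ of $\mathbb E[y\psi(x)]$. This model covers methods based on moments linear in $y$, and gradient descent on the square loss with approximate population gradients.

**Main theory.** For $0<\varepsilon\le1/3$, define

$$
M=\frac{Cm}{\varepsilon},\qquad \Lambda=\log M+\frac{k}{\log(2+k/\log M)}.
$$

**Theorem 1 (Learning).** *Suppose Assumption 1 holds. There is a constant $c_1$ such that, given*

$$
n=\big\lceil N(1+\sigma^2)\,e^{c_1C\Lambda}\log(2N/\delta)\big\rceil
$$

*examples, Algorithm 1 returns $\widehat f$ with $\|\widehat f-f\|_{L^2}\le\varepsilon$ with probability at least $1-\delta$. Up to logarithmic factors, it uses $nNe^{O(C\Lambda)}$ arithmetic operations, and one evaluation of $\widehat f$ uses $Ne^{O(C\Lambda)}$.*

*The examples can be replaced by $Ne^{O(C\Lambda)}$ correlational queries of tolerance $N^{-1/2}e^{-O(C\Lambda)}$.*

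**Remark 1.** We have $e^{O(C\Lambda)}\le(2^kCm/\varepsilon)^{O(C)}$. The algorithm therefore runs in polynomial time whenever $C=O(1)$ and $k=O(\log m)$.

**Remark 2.** The hypothesis $\widehat f$ is not itself a convolutional network.

### 2.2 Insights

- *Image size.* The sample size is nearly linear in $N$ for every $C$. Linear growth is unavoidable: if the filter is a coordinate vector, (1.1) is a linear model with $N$ independent features.

- *Fully connected networks with biases.* Taking $N=k=1$ learns any width-$C$ ReLU network on $\mathbb R^m$ in time $(Cm/\varepsilon)^{O(C)}$. This extends the theorem of Diakonikolas and Kane (2024) to arbitrary biases. To our knowledge, this special case is also new.

- *Filters and overlap multiply.* One might hope to pay for the overlap once, rather than once per filter. Correlational methods cannot do so.

**Theorem 2 (Lower bound).** *There are constants $c_2,c_3>0$ with the following property. Suppose that $k\ge2$, $s\ge C^3k^2$ and $Ck\ge c_2\log m$, and that $\mathcal L$ contains $k$ consecutive positions along an axis. Put*

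$$
H=\frac{Ck}{\log(2+Ck/\log m)}.
$$

*Consider a CSQ algorithm that learns every network satisfying Assumption 1 to error $c_3(Ck)^{-4}$ with probability $2/3$. It must make at least $e^{c_3H}$ queries or use tolerance at most $e^{-c_3H}$. This holds even without biases or noise.*

In this regime $\log M\asymp\log m$, and the two theorems compare as follows.

- When $k\ge\log m$, the exponents $C\Lambda$ and $H$ differ by a factor $O\big(1+\log C/\log(2+k/\log m)\big)$. They thus agree up to a constant whenever $C\le(2+k/\log m)^{O(1)}$.
- When $k\le\log m$, the upper bound is $m^{O(C)}$. A CSQ lower bound of $m^{\Omega(C)}$ is already known at a single position (Diakonikolas et al., 2020).

In particular, for fixed $C$ and $s\ge C^3k^2$, the condition $k=O(\log m)$ in Remark 1 is necessary for CSQ complexity polynomial in $m$, $N$ and $1/\varepsilon$.

## 3 Prior art

Most analyses of convolutional networks assume disjoint patches (Brutzkus and Globerson, 2017; Zhong et al., 2017; Cao and Gu, 2019). This is also the focus of the recent Stein-type estimator of Yang et al. (2026). The closest works with overlap are Goel et al. (2018) and Du and Goel (2018). Both treat one filter. Their algorithms are proper and allow symmetric non-Gaussian inputs, which ours does not.

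For fully connected bias-free networks, Chen et al. (2023) gave a polynomial-time learner at constant width with no nondegeneracy condition. Diakonikolas and Kane (2024) made the exponent linear in the width, by showing that low-order moments control high-order ones. We use the same principle, but must make it work at an order governed by the number of filters. Awasthi et al. (2021) handle biases under nondegeneracy conditions. Fully polynomial algorithms are now known for positive output weights (Diakonikolas et al., 2026; Zheng, 2026), and a polynomial-time algorithm is known for boundedly many negative ones (arXiv:2612.46329). In (1.1), the number of negative weights can be of order $CN$.

Several of our tools adapt classical ideas. Annihilating polynomials come from Prony's method. Lemma 9 is a Newton expansion in the spirit of Kergin (1980). Lemma 8 is a robust uniqueness argument for tensor decompositions; compare Bhaskara et al. (2014). The lower bound hides a direction as in Diakonikolas et al. (2020), and uses a kernel product in the style of Ingham (1934) and the counting argument of Szörényi (2009).

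## 4 Discussion

We have shown that a bounded number of convolutional filters can be learned without any condition on their geometry, their biases or the signs of the readout. Three questions are left open.

First, Theorem 2 concerns correlational queries only. Algorithms that transform the labels can evade such bounds in other settings (Chen et al., 2021), and we do not know whether they can here. Second, when $C$ is much larger than $k/\log m$, a factor of at most $O(\log C)$ separates our exponents. Third, it would be useful to obtain a proper hypothesis and to allow spatially correlated inputs.

## Appendix structure

Appendix A proves Theorem 1. It states six lemmas, deduces the theorem, and then proves the lemmas. Appendix B proves Theorem 2.

## A Analysis: local moment extrapolation

### A.1 Preliminaries

**Parameters.** Shrinking $\varepsilon$ by a constant factor changes $\Lambda$ by a constant factor. We may therefore assume that $M$ exceeds any given constant. Set

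$$
I=\big\lceil\tfrac12\log_2(2+k/\log M)\big\rceil,\qquad q=4D2^I,\qquad r_0=10qC,\qquad r=2r_0+8.
$$

Since $\sqrt{2+u}\lesssim1+u/\log(2+u)$ for $u\ge0$, we have

$$
q\log M+k/I\lesssim\Lambda.\tag{A.1}
$$

Write $X\preceq Y$ for $X\le e^{O(C\Lambda)}Y$. By (A.1), $M^{O(r)}\preceq1$ and $r^{O(r)}\preceq1$.

**Polynomials.** The norm $\|\cdot\|_1$ is submultiplicative. We use two further standard facts about univariate polynomials.

- In degree at most $j$, with $j\ge2$, the norm $\|\cdot\|_1$, the $L^2$ norm, and the $\ell_1$ norm of the Hermite coefficients are equivalent up to factors $j^{O(j)}$.
- $\|P\|_1\|Q\|_1\le2^{\deg(PQ)}\|PQ\|_1$ (Mahler, 1960).

**Hermite correlations.** A neuron is a pair $i=(c,l)$. It has bias $b_i=b_c$ and unit weight vector $w_i$, where $w_i[t]=w_c[t-l]$ and filters are extended by zero. Gaussian integration by parts gives

$$
\mathbb E[\mathrm{relu}(g-b)\mathrm{He}_{j+2}(g)]=\varphi(b)\mathrm{He}_j(b).\tag{A.2}
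$$

For a unit vector $w$, we have $\mathbb E[\mathrm{He}_\alpha(x)\mid\langle w,x\rangle]=w^\alpha\mathrm{He}_{|\alpha|}(\langle w,x\rangle)$. Hence the correlations $Y_\alpha=\mathbb E[y\,\mathrm{He}_\alpha(x)]$ satisfy

$$
Y_\alpha=\sum_ia_i\varphi(b_i)\,w_i^\alpha\,\mathrm{He}_{|\alpha|-2}(b_i),\qquad|\alpha|\ge2.\tag{A.3}
$$

We also use the bound $\|\mathrm{relu}(g-|b|)\|_{L^2}\le e^{-b^2/4}$.

**Local functionals.** For a site $t$, let $\mathcal N_t$ be the set of neurons $(c,l)$ with $t-l\in\mathcal P$ and $|b_c|\le M^2$. It contains at most $K$ shifts of each filter. Every neuron whose patch contains $t$ is supported in the window $\mathcal W_t=\mathcal T\cap(t+\mathcal P-\mathcal P)$, which has $p\le2^Dm$ coordinates.

At site $t$ we work with functions of $v=(w,b)\in\mathbb R^p\times\mathbb R$. Put $v_i=(w_i,b_i)$ and

$$
L_t[\psi]=\sum_{i\in\mathcal N_t}a_i\,\varphi(b_i)\,\|w_i[t]\|_2^2\;\psi(v_i).\tag{A.4}
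$$

For each neuron, the weights $\|w_i[t]\|_2^2$ sum to one over $t$.

Until Appendix A.3, we suppose that estimates with $|\widehat Y_\alpha-Y_\alpha|\le\tau$ are given, for all $\alpha$ supported in a window with $1\le|\alpha|\le r+8C+2$. Each linear program is solved to additive accuracy $\tau$ by a fixed deterministic polynomial-time method.

### A.2 Main steps

#### Step 1: Localizing the correlations

Let $\mathcal V$ be the span of the polynomials $w^\alpha\mathrm{He}_j(b)$ with $|\alpha|\le j\le r+8C$ and $j\equiv|\alpha|\pmod2$. Define a linear functional $\widehat L_t$ on this basis as follows. Expand

$$
\|w[t]\|_2^2\,\|w\|_2^{\,j-|\alpha|}\,w^\alpha
$$

into monomials $w^{\alpha'}$, all of degree $j+2$, and replace each by $\widehat Y_{\alpha'}$.

**Lemma 1.** *There are numbers $\Delta_t\ge\tau$ with $\sum_t\Delta_t^2\le2NK\tau^2+2Ce^{-M^4/2}$ such that*

$$
|\widehat L_t[Q]-L_t[Q]|\preceq\Delta_t\|Q\|_1\qquad\text{for all }Q\in\mathcal V.
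$$

*Proof.* See Appendix A.4.

#### Step 2: Removing the biases

In $\mathcal V$, a high power of $w$ always comes with a high-order Hermite polynomial in $b$. To obtain ordinary moments, let

$$
\mathcal O=\Big\{\sum_{j=0}^C\pi_j(-b^2)^j:\ \pi_j\ge0,\ \sum_j\pi_j=1\Big\},
$$

and let $\widehat\Omega$ solve

$$
\min_{\Omega\in\mathcal O}\ \max_{\alpha,j}\ \big|\widehat L_t[w^\alpha\,\Omega(b)\,\mathrm{He}_j(b)]\big|.\tag{A.5}
$$

The maximum is over $|\alpha|\le r$ and $r+2C\le j\le r+6C$ with $j\equiv|\alpha|\pmod 2$.

For $j\le r$, let $R_j$ be the polynomial of degree below $r$ that makes $b^j+\widehat\Omega^2R_j$ orthogonal in $L^2$ to all polynomials of degree below $r$. Define a linear functional on even polynomials of degree at most $r$ by

$$
\widetilde L_t[w^\alpha b^j]=\widehat L_t\big[w^\alpha(b^j+\widehat\Omega^2R_j)\big].
$$

**Lemma 2.** *These quantities are well defined, and every even $Q$ of degree at most $r$ satisfies*

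$$
|\widetilde L_t[Q]-L_t[Q]|\preceq\Delta_t\|Q\|_1.
$$

*Proof.* See Appendix A.5.

#### Step 3: Interpolating on the neurons

Tensor powers of the shifts of one filter are quantitatively independent, whatever the filter.

**Lemma 3.** *There is $\mu=e^{-O(\Lambda)}\le1$ such that, for every filter $c$ and all real coefficients $(\lambda_l)$,*

$$
\Big\|\sum_l\lambda_l\,w_{c,l}^{\otimes2q}\Big\|_2\ge\mu\|\lambda\|_2.
$$

*Moreover, $|\langle w_{c,l},w_{c,l'}\rangle|\le1-k^{-2}$ for $l\ne l'$.*

*Proof.* See Appendix A.6.

No such bound holds across filters. Smooth data can nevertheless be interpolated on all the neurons at once.

**Lemma 4.** *Let $A\ge1$. Let $F$ be even of degree at most $8$, with $\|F\|_1\le A$ and $F\ge1/A$ everywhere. Then there is an even polynomial $P^\star$ of degree at most $r_0-4$ with*

$$
P^\star(v_i)=1/F(v_i)\quad(i\in\mathcal N_t),\qquad\|P^\star\|_1\le(Ae^\Lambda)^{c_4C},
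$$

*where $c_4$ is a constant.*

*Proof.* See Appendix A.7.

#### Step 4: Integrating rational functions

Let $F$ be as in Lemma 4, and let $G$ be even of degree at most $4$ with $\|G\|_1\le A$. Let $\widehat P$ solve

$$
\min_P\ \max_\beta\ \big|\widetilde L_t[(FP-G)v^\beta]\big|\qquad\text{subject to}\quad\|P\|_1\le A(Ae^\Lambda)^{c_4C}.\tag{A.6}
$$

Both $P$ and the monomials $v^\beta$ are even and of degree at most $r_0$.

**Lemma 5.** $\ |\widetilde L_t[\widehat P]-L_t[G/F]|\preceq A^{O(C)}\Delta_t$.

*Proof.* The polynomial $GP^\star$ is feasible, and $F\cdot GP^\star-G$ vanishes at every $v_i$ with $i\in\mathcal N_t$. By Lemma 2, its objective value is $\preceq A^{O(C)}\Delta_t$. The same therefore holds for $\widehat P$. Applying Lemma 2 again gives

$$
\big|L_t[(F\widehat P-G)v^\beta]\big|\preceq A^{O(C)}\Delta_t\qquad\text{for every }\beta.
$$

Since $P^\star=1/F$ on the neurons,

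$$
L_t[\widehat P]-L_t[G/F]=L_t\big[(F\widehat P-G)P^\star\big].
$$

Expanding $P^\star$ into monomials shows that the right side is $\preceq A^{O(C)}\Delta_t$ in absolute value. Finally, Lemma 2 lets us replace $L_t[\widehat P]$ by $\widetilde L_t[\widehat P]$. ∎

#### Step 5: Approximating the activation

The part of a neuron orthogonal to affine functions is

$$
\Phi(z,b)=\mathrm{relu}(z-b)-\mathbb E\,\mathrm{relu}(g-b)-z\,\mathbb P(g>b).
$$

**Lemma 6.** *One can compute $h\in(0,1]$, points $\zeta_j\in\mathbb R^2$ and real weights $\lambda_j$, for $j\le J$, with $J,\ 1/h,\ \|\zeta_j\|_2,\ |\lambda_j|\le M^{O(1)}$, such that the following holds. Put*

$$
U_{j,\pm}=h^2+\|(z,b)\pm\zeta_j\|_2^2,\qquad\Psi(z,b)=\sum_{j\le J}\lambda_j\big(U_{j,+}^{-2}+U_{j,-}^{-2}\big).
$$

*Then, for every real $b$,*

$$
\big\|\Phi(g,b)-\mathbf 1_{\{|b|\le M^2\}}\,\varphi(b)\Psi(g,b)\big\|_{L^2}\le M^{-2}.
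$$

*Proof.* See Appendix A.8.

### A.3 Proof of Theorem 1

**The predictor.** Fix an input $x$ and a site $t$. Substitute $z=\langle w,x_{\mathcal W_t}\rangle$ in Lemma 6. Then

$$
U_{j,+}^{-2}+U_{j,-}^{-2}=G_j/F_j,\qquad F_j=U_{j,+}^2U_{j,-}^2,\qquad G_j=U_{j,+}^2+U_{j,-}^2.
$$

Both polynomials are even in $v$, because $v\mapsto-v$ exchanges $U_{j,+}$ and $U_{j,-}$. Also $F_j\ge h^8$. Step 4 therefore applies with $A=(M(1+\|x_{\mathcal W_t}\|_2))^{O(1)}$.

Let $\widehat P_j$ be the resulting solutions of (A.6), and put

$$
\widehat f_t(x)=\sum_j\lambda_j\widetilde L_t[\widehat P_j],\qquad f_t(x)=L_t\big[\Psi(\langle w,x_{\mathcal W_t}\rangle,b)\big].
$$

Both functions depend only on $x_{\mathcal W_t}$. We have $\mathbb E(1+\|x_{\mathcal W_t}\|_2)^{O(C)}\le(2Cp)^{O(C)}\preceq1$, so Lemma 5 yields

$$
\|\widehat f_t-f_t\|_{L^2}\preceq\Delta_t.\tag{A.7}
$$

The predictor is a constant plus

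$$
\widehat f_\circ(x)=\sum_{|\alpha|=1}\widehat Y_\alpha x^\alpha+\sum_t\widehat f_t(x).
$$

**Its error.** By the definition of $\Phi$,

$$
f(x)=\mathbb Ef+\sum_{|\alpha|=1}Y_\alpha x^\alpha+\sum_ia_i\Phi(\langle w_i,x\rangle,b_i).
$$

If each term of a sum is correlated with at most $B$ of the terms, then the variance of the sum is at most $B$ times the sum of their second moments. We apply this to the three sources of error.

- The error in the linear part has variance at most $Nm\tau^2$.
- The weights $\|w_i[t]\|_2^2$ sum to one, so $\sum_tf_t=\sum_{i:|b_i|\le M^2}a_i\varphi(b_i)\Psi(\langle w_i,x\rangle,b_i)$. Each neuron overlaps at most $2^DCK$ neurons. By Lemma 6, the difference between this sum and $\sum_ia_i\Phi(\langle w_i,x\rangle,b_i)$ has variance at most $2^DCKM^{-4}$.
- Each window meets at most $4^DK$ windows. By (A.7) and Lemma 1, $\sum_t(\widehat f_t-f_t)$ has variance $\preceq N\tau^2+e^{-M^4/2}$.

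Take $\tau=N^{-1/2}e^{-c_5C\Lambda}$ with $c_5$ a large constant. Since $C\Lambda\lesssim M^2$ and $M$ is large, each of the three variances is at most $\varepsilon^2/16$. Thus $f-\widehat f_\circ$ has standard deviation at most $3\varepsilon/4$. Adding to $\widehat f_\circ$ an estimate of $\mathbb E[f-\widehat f_\circ]$ with error at most $\varepsilon/4$ gives $\|\widehat f-f\|_{L^2}\le\varepsilon$.

**Samples and time.** Each block is used by at most $CK$ neurons, so $f$ is $\sqrt{CK}$-Lipschitz. For two independent examples $(x,y)$ and $(x',y')$, Gaussian concentration gives $\|f(x)-f(x')\|_{L^4}\lesssim\sqrt{CK}$. Hypercontractivity gives $\|\mathrm{He}_\alpha\|_{L^4}\le3^{|\alpha|/2}\sqrt{\alpha!}\preceq1$.

For $\alpha\ne0$, the variable $(y-y')\mathrm{He}_\alpha(x)$ consequently has mean $Y_\alpha$ and variance $\preceq1+\sigma^2$. The number of required multi-indices is $\preceq N$. The median-of-means estimator, applied to disjoint pairs of examples, achieves accuracy $\tau$ for all of them with probability $1-\delta/2$ within the stated sample size.

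The constant is estimated by the median of means of $y-\widehat f_\circ(x)$ on $O((1+\sigma^2)\varepsilon^{-2}\log(2/\delta))$ fresh examples. Constructing the functionals, and each evaluation of $\widehat f_\circ$, requires $\preceq N$ linear programs and linear systems of size $\preceq1$. This gives the operation counts.

For the CSQ version, query the functions $\mathrm{He}_\alpha/\sqrt{\alpha!}$ and the constant $1$. The mean of the known function $\widehat f_\circ$ needs no query. ∎

### A.4 Proof of Lemma 1

Consider a basis element $w^\alpha\mathrm{He}_j(b)$. The expansion defining $\widehat L_t$ has total coefficient weight at most $p^{j/2+1}$. Replacing $\widehat Y$ by $Y$ therefore changes its value by $\preceq\tau$.

A neuron with $w_i[t]\ne0$ has unit norm on $\mathcal W_t$. By (A.3), the value obtained from the exact correlations is thus

$$
\sum_ia_i\varphi(b_i)\|w_i[t]\|_2^2\,w_i^\alpha\,\mathrm{He}_j(b_i).
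$$

This is $L_t[w^\alpha\mathrm{He}_j]$ plus the terms with $|b_i|>M^2$. By (A.2) and Cauchy–Schwarz, $\varphi(b)|\mathrm{He}_j(b)|\le e^{-b^2/4}\sqrt{(j+2)!}$. The total error is therefore $\preceq\Delta_t$, where

$$
\Delta_t=\tau+e^{-M^4/4}\,\eta_t,\qquad\eta_t=\sum_i|a_i|\,\|w_i[t]\|_2^2.
$$

Norm equivalence extends the bound to all of $\mathcal V$.

Since $\sum_i\|w_i[t]\|_2^2\le C$, Cauchy–Schwarz gives $\sum_t\eta_t^2\le C\sum_ia_i^2\le C$. Together with $|\mathcal T|\le NK$, this proves the bound on $\sum_t\Delta_t^2$. ∎

### A.5 Proof of Lemma 2

Call a univariate polynomial *$j$-high* if it is orthogonal in $L^2$ to all polynomials of degree below $j$. Equivalently, its Hermite expansion has no term of order below $j$.

**Lemma 7.** *Let $\Omega\in\mathcal O$, let $j\le r+2C$, and let $u$ be even or odd of degree at most $r+2C$. There is a unique $R$ of degree below $j$ such that $u+\Omega^2R$ is $j$-high. It has the parity of $u$, and $\|R\|_1\preceq\|u\|_1$.*

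*Proof.* The condition is that $\mathbb E[\Omega^2RR']=-\mathbb E[uR']$ for all $R'$ of degree below $j$. The form on the left is positive definite, which gives existence and uniqueness. Parity follows from uniqueness, since $\Omega$ is even.

Now take $R'=R$. Using $\|\Omega\|_1=1$, Mahler's inequality and norm equivalence,

$$
\|R\|_1^2\preceq\|\Omega R\|_1^2\preceq\mathbb E[\Omega^2R^2]=-\mathbb E[uR]\preceq\|u\|_1\|R\|_1.\qquad∎
$$

For $\Omega\in\mathcal O$ and $j$ as in (A.5), the polynomial $\Omega\,\mathrm{He}_j$ is $r$-high, has degree at most $r+8C$, and has the parity of $j$. So the arguments of $\widehat L_t$ in (A.5) lie in $\mathcal V$. By Lemma 7, so do those in the definition of $\widetilde L_t$.

The polynomial

$$
\Omega^\star(b)=\prod_{c=1}^C\frac{b_c^2-b^2}{1+b_c^2}
$$

belongs to $\mathcal O$ and vanishes at every bias. By Lemma 1, its objective value in (A.5) is $\preceq\Delta_t$. The same then holds for $\widehat\Omega$, and Lemma 1 gives

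$$
\big|L_t[w^\alpha\widehat\Omega\,\mathrm{He}_j]\big|\preceq\Delta_t\qquad\text{for all }(\alpha,j)\text{ in (A.5)}.\tag{A.8}
$$

Next let $|\alpha|\le r$, and let $u$ have degree at most $r+2C$ and the parity of $|\alpha|$. Apply Lemma 7 with $\Omega^\star$ and $j=r+2C$. The polynomial $u+(\Omega^\star)^2R$ equals $u$ at every bias. It is also a combination of the Hermite polynomials in (A.8), with total weight $\preceq\|u\|_1$. Hence

$$
\big|L_t[w^\alpha\widehat\Omega\,u]\big|\preceq\Delta_t\|u\|_1.\tag{A.9}
$$

Finally, take an even monomial $w^\alpha b^j$ of degree at most $r$. Lemma 7, applied with $\widehat\Omega$, gives $\|R_j\|_1\preceq1$. By Lemma 1, $\widetilde L_t[w^\alpha b^j]$ differs by $\preceq\Delta_t$ from

$$
L_t[w^\alpha b^j]+L_t\big[w^\alpha\widehat\Omega\cdot\widehat\Omega R_j\big].
$$

The last term is $\preceq\Delta_t$ in absolute value, by (A.9) with $u=\widehat\Omega R_j$. ∎

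### A.6 Proof of Lemma 3

Fix a filter $w$. Let $S$ be a nonzero shift multiplied by either sign. Then $w$ and $S^kw$ have disjoint supports, so

$$
\sqrt2=\|w-S^kw\|_2\le k\|w-Sw\|_2.
$$

This proves the second assertion.

For the first, put $W(z)=\sum_{t\in\mathcal P}w[t]z^t$ and $\rho(\omega)=\|W(e^{\mathrm i\omega})\|_2^2$. Integrals and convolutions below use the uniform probability measure on the torus $[-\pi,\pi]^D$. The function $\rho$ is an even probability density bounded by $K$. Its Fourier coefficients are the inner products of $w$ with its shifts. For $j\ge1$ it follows that

$$
\Big\|\sum_l\lambda_lw_{c,l}^{\otimes j}\Big\|_2^2=\int\Big|\sum_l\lambda_le^{\mathrm i\langle l,\nu\rangle}\Big|^2\rho^{*j}(\nu)\,d\nu.\tag{A.10}
$$

It suffices to show that $\min\rho^{*2q}\ge e^{-O(\Lambda)}$.

**A logarithmic integral.** Let $\delta_j=\pi2^{-j}$ for $1\le j\le I$, and let $\vartheta=\delta_I$. The mean of $\|W\|_2^2$ over the torus of radius $e^{-\vartheta}$ is at least $e^{-2Dk\vartheta}$. Choose a point $e^{-\vartheta}e^{\mathrm i\omega_0}$ at which $\|W\|_2^2$ is at least this large.

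The function $\log\|W\|_2^2$ is subharmonic in each variable, so its value at that point is at most its Poisson integral. Put $\psi(\omega)=\log(K/\rho(\omega_0+\omega))\ge0$. Then

$$
\int\psi\,\mathsf P\le E:=\log K+2Dk\vartheta,
$$

where the product Poisson kernel satisfies $\mathsf P(\omega)\ge\prod_{a=1}^D2\vartheta/(\vartheta^2+\omega_a^2)$.

**Choosing a scale.** For each axis $a$, let $\mathcal B_{a,j}$ be the centered box with half-width $\delta_j$ along $a$ and half-width $\vartheta$ along the other axes. Summing a geometric series gives

$$
\sum_{j=1}^I\frac{\vartheta}{\delta_j}\cdot\frac{\mathbf 1_{\mathcal B_{a,j}}}{|\mathcal B_{a,j}|}\le2\pi^D\,\mathsf P.
$$

Hence, for some $j(a)$, the average of $\psi$ over $\mathcal B_a:=\mathcal B_{a,j(a)}$ is $O(\delta_{j(a)}E/(\vartheta I))$.

For $\nu\in\frac12\mathcal B_a$, evenness of $\rho$ and Jensen's inequality now give

$$
\rho^{*2}(\nu)\ge\int_{\frac12\mathcal B_a}\rho(\omega_0+\omega)\rho(\omega_0+\omega-\nu)\,d\omega\ge\Big(\frac{\vartheta}{2\pi}\Big)^D\exp\Big(-O\Big(\frac{\delta_{j(a)}E}{\vartheta I}\Big)\Big).\tag{A.11}
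$$

Here we used that both $\omega$ and $\omega-\nu$ lie in $\mathcal B_a$, and that $\psi\ge0$.

**Reaching every frequency.** Write any $\nu\in[-\pi,\pi]^D$ as a sum of steps, using $n_a=4\pi/\delta_{j(a)}$ equal steps along axis $a$. These steps have length at most $\delta_{j(a)}/4$, and their total number is $n'\le q$.

Perturb each of the first $n'-1$ steps by at most $\vartheta/(4n')$ in every coordinate, and adjust the last step to preserve the sum. Every step stays in its box $\frac12\mathcal B_a$. Integrating the product of the bounds (A.11) over these perturbations gives

$$
-\log\rho^{*2n'}(\nu)\lesssim q\log q+\frac{E}{\vartheta I}\lesssim q\log M+\frac kI\lesssim\Lambda.
$$

Further convolution with the probability density $\rho$ cannot decrease the minimum. The same bound therefore holds for $\rho^{*2q}$. ∎

### A.7 Proof of Lemma 4

For unit vectors, define

$$
\mathsf d(w,w')=\big(1-\langle w,w'\rangle^2\big)^{1/2}=\|ww^\top-w'w'^\top\|_{\mathrm F}/\sqrt2.
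$$

This satisfies the triangle inequality. We need two auxiliary lemmas. The first lets one polynomial vanish on many shifts of a filter without becoming small at directions away from them.

**Lemma 8.** *Let $\mathcal S$ be a set of at most $K$ shifts of one filter. Let $w$ be a unit vector with $\mathsf d(w,w_i)\ge\varrho$ for all $i\in\mathcal S$, where $\varrho\le1$. Then $w^{\otimes4q}$ is at distance at least $\mu^2\varrho/K$ from $\mathrm{span}\{w_i^{\otimes4q}:i\in\mathcal S\}$.*

*Proof.* We may assume that $\mathcal S$ is nonempty. Put $u=w^{\otimes2q}$ and $u_i=w_i^{\otimes2q}$. Write the distance as

$$
\zeta=\Big\|uu^\top-\sum_i\lambda_iu_iu_i^\top\Big\|_{\mathrm F}.
$$

By Weyl's inequality, the second singular value of the sum is at most $\zeta$. By Lemma 3, it is at least $\mu^2$ times the second largest $|\lambda_i|$. Hence every coefficient but one, say $\lambda_{i_0}$, has modulus at most $\zeta/\mu^2$. It follows that

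$$
\frac{K\zeta}{\mu^2}\ge\|uu^\top-\lambda_{i_0}u_{i_0}u_{i_0}^\top\|_{\mathrm F}\ge\big(1-\langle u,u_{i_0}\rangle^4\big)^{1/2}\ge\varrho.\qquad∎
$$

The second lemma interpolates at nodes that may be arbitrarily close, or equal.

**Lemma 9.** *Let $z_1,\dots,z_{n'}$, with $n'\le C$, be points with all coordinates in $[-1,1]$. Let $F_0,\dots,F_C$ be polynomials of degree at most $d_0$, where $d_0\ge1$. Suppose that $|F_j(z_i)|\ge\gamma\|F_j\|_1>0$ for all $i,j$. Then some polynomial $R$ of degree below $n'$ satisfies*

$$
R(z_i)\prod_jF_j(z_i)=1\quad\text{for all }i,\qquad\|R\|_1\prod_j\|F_j\|_1\le\gamma^{-C-1}\big(6Cd_0^2/\gamma\big)^C.
$$

*Proof.* Normalize so that $\|F_j\|_1=1$. Then $\gamma\le1$. Put $h_j=\gamma/F_j$. A *word* of length $\ell$ is a product of $\ell$ factors, each a coordinate function or some $h_j$. Every factor has modulus at most one at the nodes.

Fix a node $z_i$ and a word $u$ of length $\ell$. Telescope $u(z)-u(z_i)$ over the factors of $u$. For a factor $h_j$, use

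$$
h_j(z)-h_j(z_i)=-\gamma^{-1}h_j(z_i)\,h_j(z)\,\big(F_j(z)-F_j(z_i)\big),
$$

and then telescope each monomial of $F_j$. This writes $u(z)-u(z_i)$ as a linear combination of terms $(z-z_i)_a\,u'(z)$. Here $a$ is a coordinate, $u'$ is a word of length at most $\ell+d_0$, and the coefficients have total weight at most $\ell d_0/\gamma$.

Start from the word $h_0\cdots h_C$ and expand it at $z_1$. Expand the resulting words at $z_2$, and continue through $z_{n'}$. All lengths stay at most $3Cd_0$, so each round multiplies the total weight by at most $\Theta=3Cd_0^2/\gamma$.

The constants split off in round $i$ contribute a polynomial of degree at most $i-1$ and norm at most $(2\Theta)^{i-1}$. Each term left after the last round contains a factor $(z-z_i)_{a_i}$ for every $i$, and so vanishes at all nodes. The polynomial part therefore interpolates $h_0\cdots h_C$ and has norm at most $(2\Theta)^C$. Divide it by $\gamma^{C+1}$. ∎

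We now prove Lemma 4.

**Clustering.** Join two neurons of $\mathcal N_t$ when their directions are at $\mathsf d$-distance less than $\varrho=1/(Ck)$. Call the connected components *clusters*.

Each cluster has at most $C$ neurons. Otherwise it would contain a connected set of exactly $C+1$ neurons. Two of these would be shifts of the same filter, at distance less than $C\varrho=1/k$. This contradicts the second assertion of Lemma 3.

**Isolating a cluster.** Fix a cluster $\mathcal K$. For each filter $c$, let $\Pi_c$ project onto the orthogonal complement of the tensors $w_i^{\otimes4q}$, where $i$ runs over the shifts of filter $c$ in $\mathcal N_t\setminus\mathcal K$. Define

$$
F_{\mathcal K,c}(v)=\|\Pi_c\,w^{\otimes4q}\|_2^2.
$$

This is an even polynomial of degree $8q$ and norm at most $p^{8q}$. It vanishes at those shifts. By Lemma 8, it is at least $(\mu^2\varrho/K)^2$ on $\mathcal K$.

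**Interpolating within the cluster.** Pass to the variables $Z=vv^\top/M^4$, whose entries lie in $[-1,1]$ at every neuron of $\mathcal N_t$. An even polynomial of degree at most $8q$ in $v$ can be written as a polynomial of degree at most $4q$ in $Z$. This increases its norm by a factor of at most $M^{16q}$, and substituting back does not increase norms.

Apply Lemma 9 at the nodes of $\mathcal K$, with $F_0=F$, $F_c=F_{\mathcal K,c}$ and $d_0=4q$. By (A.1) and Lemma 3, we may take $\gamma=(Ae^\Lambda)^{-O(1)}$. Let $R_{\mathcal K}$ be the resulting polynomial, and put

$$
P^\star=\sum_{\mathcal K}R_{\mathcal K}\prod_{c=1}^CF_{\mathcal K,c}.
$$

The term indexed by $\mathcal K$ equals $1/F$ on $\mathcal K$ and vanishes on the rest of $\mathcal N_t$. It is even in $v$, with degree at most $8qC+2(C-1)\le r_0-4$.

The norm of $F_0$ in the variables $Z$ is at least $1/A$, because it bounds the value of $F_0$ at a node. Lemma 9 thus bounds the norm of each term by $(Ae^\Lambda)^{O(C)}$. There are at most $CK$ clusters, which completes the proof. ∎

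### A.8 Proof of Lemma 6

Since $\mathrm{relu}(u)-\mathrm{relu}(-u)=u$, we have $\Phi(-z,-b)=\Phi(z,b)$. Considering $b\ge0$ then shows that

$$
|\Phi(z,b)|\le2|z|+1,\qquad\|\Phi(g,b)\|_{L^2}\le e^{-b^2/4}.
$$

The second bound settles the case $|b|>M^2$.

Let $B=6\sqrt{\log M}$ and $\theta(u)=\min\{1,(B+1-|u|)_+\}$. Put

$$
\Psi_0(z,b)=\theta(z)\theta(b)\Phi(z,b)/\varphi(b).
$$

For every $b$, the two bounds above give

$$
\|\Phi(g,b)-\varphi(b)\Psi_0(g,b)\|_{L^2}\lesssim e^{-B^2/8}\le M^{-4}.
$$

The function $\Psi_0$ is even and supported in $[-B-1,B+1]^2$. Its supremum and Lipschitz constant are $M^{O(1)}$.

The kernel $h^2/(\pi(h^2+\|\zeta\|_2^2)^2)$ on $\mathbb R^2$ has mass one and first absolute moment $\pi h/2$. For a suitable $h=M^{-O(1)}$, convolution with it changes $\Psi_0$ by at most $M^{-4}$ everywhere.

The kernel is also globally bounded and Lipschitz, with constants $O(h^{-3})$. Replacing the convolution by a Riemann sum over the square, with mesh $M^{-O(1)}$, therefore adds a uniform error of at most $M^{-4}$. Average this sum with its reflection through the origin. The result has the required form and is uniformly within $2M^{-4}$ of $\Psi_0$. Since $\varphi\le1$ and $M$ is large, the lemma follows. ∎

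## B Proof of Theorem 2

The idea is to interleave the $C$ filters so that they act as one filter whose overlap is of order $Ck$.

**Interleaving.** Put $\kappa=C(k-1)+1\asymp Ck$ and $s'=\lfloor s/C\rfloor\ge\kappa^2$. Then $\log s'\asymp\log m\ge\log\kappa$.

Along the given axis, split each block into $C$ sub-blocks of size $s'$, ignoring leftover coordinates. List them as $x'_0,x'_1,\dots$, starting at the first of the $k$ given positions. For unit vectors $\phi,a\in\mathbb R^\kappa$ and $u\in\mathbb R^{s'}$, define

$$
f_u(x)=\sum_{l=0}^{\kappa-1}a_l\,\mathrm{relu}\Big(\sum_{j=0}^{\kappa-1}\phi_j\langle u,x'_{l+j}\rangle\Big).
$$

Write $l=Cl'+c$ with $0\le c<C$ and $0\le l'<k$. Neuron $l$ lies within the $k$ blocks starting at block $l'$, and its weights there depend only on $c$. So $f_u$ is a network of the form (1.1) satisfying Assumption 1.

Let $\widehat\sigma_j$ be the coefficients of the ReLU in the orthonormal Hermite basis. They satisfy $\sum_j\widehat\sigma_j^2=1/2$, and $\widehat\sigma_j^2\asymp j^{-5/2}$ for even $j\ge2$ (Diakonikolas and Kane, 2024, Lemma 3.1). With $S$ the unit shift on sequences,

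$$
\langle f_u,f_{u'}\rangle_{L^2}=\sum_{j\ge0}\widehat\sigma_j^2\langle u,u'\rangle^jE_j,\qquad E_j=\Big\|\sum_la_l(S^l\phi)^{\otimes j}\Big\|_2^2\le\kappa.\tag{B.1}
$$

**The filter.** In this appendix put $I=\lceil\log_2(\kappa/\log m)\rceil$ and $H'=\kappa/I\asymp H$. By taking $c_2$ large, we can make $H'/\log m$ exceed any given constant.

Let $\phi$ be the normalized coefficient vector of

$$
T(\omega)=\prod_{i=1}^I\Big(2^{-i}\sum_{j=0}^{2^i-1}e^{\mathrm ij\omega}\Big)^{\lfloor H'2^{-i}\rfloor}.
$$

The degree of $T$ is below $\kappa$. Its coefficients are nonnegative and sum to one, so their squared $\ell_2$ norm is at least $1/\kappa$.

For $2\pi2^{-I}\le|\omega|\le\pi$, choose $i\in\{1,\dots,I\}$ with $2\pi2^{-i}\le|\omega|\le4\pi2^{-i}$. The $i$th bracket has modulus at most $\pi/(2^i|\omega|)\le1/2$, and the others have modulus at most one. Hence $\rho(\omega)=|\sum_j\phi_je^{\mathrm ij\omega}|^2$ satisfies

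$$
\rho(\omega)\le4\kappa\,e^{-H'|\omega|/10}
$$

in this range. On the remaining interval, $e^{H'|\omega|/10}\le m$. Therefore

$$
\int\rho(\omega)\,e^{H'|\omega|/10}\,d\omega\le m+4\kappa\le m^2.
$$

Let $Q=\lfloor H'/(20\log m)\rfloor$. Apply Markov's inequality to a sum of $j$ independent frequencies with density $\rho$. For $1\le j\le Q$, this gives

$$
\int_{|\nu|\ge\pi/2}\rho^{*j}(\nu)\,d\nu\le e^{-\pi H'/20}m^{2j}\le e^{-H'/20}.\tag{B.2}
$$

**The output weights.** Take $a_l$ proportional to $(-1)^l\binom{\kappa-1}{l}$. Then $E_0=0$, and

$$
\Big|\sum_la_le^{\mathrm il\nu}\Big|^2\le\kappa\,|\sin(\nu/2)|^{2(\kappa-1)}.
$$

By (A.10) and (B.2), for $1\le j\le Q$,

$$
E_j\le\kappa2^{1-\kappa}+\kappa e^{-H'/20}\le e^{-H'/40}.\tag{B.3}
$$

The functions $f_u$ are nevertheless not small. The argument at the start of Appendix A.6 gives $|\langle\phi,S^l\phi\rangle|\le1-\kappa^{-2}$ for $l\ne0$. For $j=2\kappa^3$, Gershgorin's theorem then gives $E_j\ge1-\kappa e^{-2\kappa}\ge1/2$. By (B.1), all the $f_u$ have the same norm, and

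$$
\kappa^{-8}\lesssim\|f_u\|_{L^2}^2\le\kappa.\tag{B.4}
$$

**A nearly orthogonal family.** Hoeffding's inequality and a union bound, applied to random sign vectors, give a set $\mathcal U$ of $\lfloor e^{\kappa/4}\rfloor$ unit vectors in $\mathbb R^{s'}$ with pairwise inner products at most $(s')^{-1/4}$ in absolute value. By (B.1) and (B.3), distinct $u,u'\in\mathcal U$ satisfy

$$
|\langle f_u,f_{u'}\rangle_{L^2}|\le e^{-H'/40}+\kappa\,(s')^{-(Q+1)/4}\le e^{-cH'}=:\gamma
$$

for a constant $c>0$. By (B.4), these functions are at mutual distance $\gtrsim\kappa^{-4}$. For small $c_3$, no hypothesis is within $c_3(Ck)^{-4}$ of two of them.

**Counting queries.** Consider a query $\psi$ of tolerance $\tau$, where $\tau^2\ge2\gamma$. Let $\mathcal U_\psi$ be the set of $u\in\mathcal U$ with $|\langle\psi,f_u\rangle|>\tau$. With suitable signs, Cauchy–Schwarz gives

$$
|\mathcal U_\psi|^2\tau^2\le\Big\|\sum_{u\in\mathcal U_\psi}\pm f_u\Big\|_{L^2}^2\le|\mathcal U_\psi|\,\kappa+|\mathcal U_\psi|^2\gamma.
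$$

Hence $|\mathcal U_\psi|\le2\kappa/\tau^2$.

Suppose an algorithm makes fewer than $e^{c_3H}$ queries, all of tolerance above $e^{-c_3H}$. For small $c_3$, the preceding bound applies to each of them. Let the oracle answer zero whenever zero is a valid answer.

Fix the randomness of the algorithm. It receives only zeros for all but $2\kappa e^{3c_3H}$ targets in $\mathcal U$, and its output on that transcript is accurate for at most one target. For a uniformly random target, its success probability is therefore at most

$$
\frac{1+2\kappa e^{3c_3H}}{|\mathcal U|}<\frac12,
$$

provided $c_3$ is small and $c_2$ is large. This contradicts the required success probability of $2/3$. ∎
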